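\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}

\title[Hyperbolicity cones and the complexity of aggregation]{Hidden hyperplane convexity, hyperbolicity cones and the complexity of aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
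Blekherman, Dey and Sun proved that under hidden hyperplane convexity (HHC) the convex hull of a nonempty set $S\subseteq\R^n$ defined by strict quadratic inequalities is cut out by its good aggregations. Since goodness is defined in terms of the convex hull, this leaves open which aggregations are good and whether the hull can be computed. We answer both questions for $n\ge4$, under nondegeneracy assumptions. If HHC holds, some good aggregation is nonsingular, and the span of the quadratics does not have dimension exactly three, then the good aggregations are the nonzero nonnegative multipliers in the hyperbolicity cone of an explicit polynomial. Given a strictly convex aggregation and a margin of strict feasibility, a linear function can be optimized over $S$ to any accuracy in polynomial time under HHC, for any number of inequalities. Both results extend to a one-sided form of HHC, except for quadratics that are proportional on a hyperplane. For that family good aggregations still give the convex hull, but optimization is NP-hard. We also construct new systems with HHC and prove two conjectures of Blekherman, Dey and Sun.
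\end{abstract}

\maketitle

\section{Introduction}

A nonnegative combination of the inequalities defining a set is called an \emph{aggregation}. For linear inequalities, aggregations give all implied inequalities, and the best one can be found in polynomial time. For a set $S\subseteq\R^n$ defined by strict quadratic inequalities, one works with \emph{good} aggregations: those that have at most one negative eigenvalue and are valid on $\conv(S)$. Several sufficient conditions are known for good aggregations to describe $\conv(S)$. This paper is about identifying the good aggregations and computing with them.

Yildiran~\cite{Yil} showed that for two inequalities the hull is given by two good aggregations, which are found from generalized eigenvalues. Dey, Mu\~noz and Serrano~\cite{DMS} showed that good aggregations give the hull for three inequalities with a positive definite linear combination (PDLC). Blekherman, Dey and Sun~\cite{BDS} extended this to any number of inequalities satisfying \emph{hidden hyperplane convexity} (HHC), which asks that the homogenized quadratic map send every linear hyperplane to a convex set. Blekherman and Dunbar~\cite{BD} returned to three inequalities, related aggregations to hyperbolicity of the spectral curve, and proved that four aggregations suffice under PDLC and regularity assumptions.

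For many inequalities the description in~\cite{BDS} is implicit. To know that an aggregation is good one must know that it is valid on the hull, and matrices with one negative eigenvalue do not form a convex set. The efficient methods that we know of cover special situations. One is a fixed number of inequalities~\cite{Bar,Bie}. Another is when convex aggregations suffice, so that the standard semidefinite relaxation is exact; this happens, for instance, when the Hessians have eigenvalues of high multiplicity~\cite{Beck,WK}.

We show that HHC itself makes the problem convex. Our contributions are the following. In the first three, $S$ is nonempty and $n\ge 4$.

\begin{itemize}
\item The set of good aggregations: Assume HHC and that some good aggregation is nonsingular. Unless the quadratics span a space of dimension exactly three, the good aggregations form a convex cone. It is the intersection of the nonnegative orthant with the hyperbolicity cone of a polynomial read off from the minors of the aggregated matrix (Theorem~\ref{thm:main}). Dimension three, the case studied in~\cite{DMS,BD}, is a true exception.\smallskip

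\item Polynomial-time optimization: Assume HHC, and that a strictly convex aggregation and a margin of strict feasibility are given. Then an $\varepsilon$-feasible, $\varepsilon$-optimal point for a linear objective can be computed in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem~\ref{thm:alg}). The number of inequalities and the dimension of their span are arbitrary, and no feasible point is supplied.\smallskip

\item The limit of tractability: The hull theorem of~\cite{BDS} needs only a one-sided form of HHC. The two results above hold under this weaker hypothesis, except for quadratics that are proportional on a hyperplane. For these, optimization is NP-hard (Theorem~\ref{thm:hard}). So a description of the hull by good aggregations does not by itself give an efficient algorithm, unless P${}={}$NP.\smallskip

\item New systems with HHC: Every pointed, full-dimensional spectrahedral cone of nonsingular forms with one negative eigenvalue gives a system with HHC after adding variables (Theorem~\ref{thm:construct}). This yields sets to which our algorithm applies, although neither convex aggregations nor finitely many good aggregations describe the hull. In particular, Conjecture~3.1 of~\cite{BDS} holds. We also prove Conjecture~3.3 of~\cite{BDS}.
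\end{itemize}

Section~\ref{sec:results} states the results and gives examples, and Section~\ref{sec:open} lists open questions. The proofs occupy Sections~\ref{sec:lorentz}--\ref{sec:construct}.

\section{Main Results}\label{sec:results}

\subsection{Notation and preliminaries}
Let $f_i(x)=x^\top A_ix+2b_i^\top x+c_i$ for $i\in[m]=\{1,\dots,m\}$, and
\[
S=\{x\in\R^n: f_i(x)<0,\ i\in[m]\},\qquad Q_i=\begin{bmatrix}A_i&b_i\\ b_i^\top&c_i\end{bmatrix}.
\]
We use the following conventions.
\begin{enumerate}
\item A symmetric matrix $Q$ is identified with its quadratic form. We write $Q(u)=u^\top Qu$ and $Q(u,v)=u^\top Qv$, and regard $Qu$ as the linear form $Q(u,\cdot)$. The number of negative eigenvalues of $Q$ is $\nu(Q)$.
\item We put $q(u)=(Q_1(u),\dots,Q_m(u))$ and $S^h=\{u\in\R^{n+1}:q(u)<0\}$. Inequalities between vectors are coordinatewise. For $x\in\R^n$ let $\hx=(x,1)$.
\item $L$ is the linear span of $Q_1,\dots,Q_m$. For $e\in\R^{n+1}$ let $Le=\{Qe:Q\in L\}$.
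\item For $\lambda\in\R^m$ let $Q_\lambda=\sum_i\lambda_iQ_i$, and define $A_\lambda$, $b_\lambda$, $c_\lambda$ and $f_\lambda$ in the same way. Let $S_\lambda=\{x:f_\lambda(x)<0\}$.
\item A nonzero $\lambda\in\R^m_+$ is \emph{permissible} if $\nu(Q_\lambda)\le1$. It is \emph{good} if moreover $\conv(S)\subseteq S_\lambda$. The set of good $\lambda$ is $\Omega$.
\end{enumerate}

\begin{definition}
The matrices $Q_1,\dots,Q_m$ satisfy \emph{HHC} if $q(H)$ is convex for every linear hyperplane $H\subset\R^{n+1}$. They satisfy \emph{upper HHC} if $q(H)+\R^m_+$ is convex for every such $H$. They are \emph{proportional on a hyperplane} if their restrictions to some linear hyperplane span a space of dimension at most one.
\end{definition}

HHC implies upper HHC. Sets of the form $q(H)+\R^m_+$ are known as upper images; for three forms their convexity is characterized in~\cite{TH}. Proportionality on the hyperplane $u_{n+1}=0$ means that all Hessians are multiples of one matrix.

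The next statement is \cite[Theorem 2.9]{BDS}, whose proof uses only upper HHC. We recall the argument in Section~\ref{sec:lorentz}.

\begin{proposition}\label{prop:hull}
If upper HHC holds and $\emptyset\ne\conv(S)\ne\R^n$, then $\conv(S)=\bigcap_{\lambda\in\Omega}S_\lambda$.
\end{proposition}

Our nondegeneracy assumption is
\begin{equation}\tag{N}\label{N}
S\ne\emptyset,\ \text{and there is }\lambda^0\in\Omega\text{ with }\det Q_{\lambda^0}\ne0.
\end{equation}
It holds whenever $S\neq\emptyset$ and $A_{\lambda^0}\succ0$ for some $\lambda^0\ge0$, for example when one constraint defines an ellipsoid. It implies $\conv(S)\ne\R^n$.

A homogeneous polynomial $p$ is \emph{hyperbolic} with respect to $\lambda^0$ if $p(\lambda^0)\ne0$ and $t\mapsto p(\lambda+t\lambda^0)$ has only real roots for each $\lambda\in\R^m$. By a theorem of G{\aa}rding~\cite{Gar}, its \emph{hyperbolicity cone}
\[
\Lambda(p,\lambda^0)=\{\lambda\in\R^m: p(\lambda+t\lambda^0)\ne0\text{ for all }t>0\}
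\]
is closed and convex, and $p$ has no zero in its interior. For a nonzero constant $p$ the cone is $\R^m$.

\subsection{The set of good aggregations}
Let $g(\lambda)$ be the greatest common divisor of the $n\times n$ minors of $Q_\lambda$. Let $\omega_1,\dots,\omega_l$ be the distinct real linear factors of $\det Q_\lambda$ that have odd multiplicity. Put
\[
p=g\,\omega_1\cdots\omega_l .
\]

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $\dim L\ne3$, and assume \eqref{N}. Suppose that
\begin{equation}\tag{H}\label{H}
\text{HHC holds, or upper HHC holds and the $Q_i$ are not proportional on a hyperplane.}
\end{equation}
Then $p$ is hyperbolic with respect to $\lambda^0$, and
\[
\Omega\cup\{0\}=\R^m_+\cap\Lambda(p,\lambda^0).
\]
In particular $\Omega$ is convex.
\end{theorem}

With Proposition~\ref{prop:hull}, this says that $x\in\conv(S)$ if and only if the hyperbolic program
\[
\max\Big\{\sum_i\lambda_if_i(x)\ :\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \lambda\in\Lambda(p,\lambda^0)\Big\}
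\]
has a negative value. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:wall} and~\ref{sec:main}. The proof has three parts.
\begin{itemize}
\item If a second eigenvalue becomes negative between two good aggregations, we meet a form with one negative and one zero eigenvalue. Each of its tangent hyperplanes imposes a cubic equation on the other forms.
\item For $\dim L\ge4$, these equations and \eqref{H} force all forms to be invariant under a common reflection. The reflection shows that the two aggregations cannot both be good.
\item Once $\Omega$ is known to be convex, the same equations show that curved parts of its boundary lie on $g=0$.
\end{itemize}

Repeated eigenvalues are a sufficient condition for exact convexification in~\cite{Beck,WK}. The next corollary shows that under HHC some degeneracy of the determinant is also necessary.

\begin{corollary}\label{cor:generic}
Let $n\ge4$ and $\dim L\ne3$, and assume \eqref{N}.
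\begin{enumerate}
\item If \eqref{H} holds and the $n\times n$ minors of $Q_\lambda$ have no common factor, then finitely many good aggregations describe $\conv(S)$.
\item If upper HHC holds and $S$ is not convex, then $\det Q_\lambda$ has a repeated factor or a real linear factor.
\end{enumerate}
\end{corollary}

Neither exception in Theorem~\ref{thm:main} can be removed. In the next two examples $x=(x_1,y)$ with $y\in\R^{n-1}$, and one of the constraints defines an ellipsoid.

\begin{example}[Dimension three]
The functions
\[
f_1=\|y\|^2-x_1^2+1,\qquad f_2=\|y\|^2+x_1^2+5x_1-4,\qquad f_3=-\|y\|^2-x_1
\]
of \cite[Example 2.21]{BDS} satisfy PDLC, hence HHC. The aggregations $f_1+f_3$ and $f_2+f_3$ are good. But $2(f_1+f_3)+(f_2+f_3)=-(x_1-1)^2-1$ has two negative eigenvalues.
\end{example}

\begin{example}[Forms proportional on a hyperplane]
Let
\[
f_1=\|y\|^2-(1+x_1)^2,\quad f_2=\|y\|^2-(1-x_1)^2,\quad f_3=\|y\|^2+4x_1^2-1,\quad f_4=f_3+x_1y_1 .
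\]
The four matrices are linearly independent and agree on the hyperplane $u_1=0$, so upper HHC holds by Lemma~\ref{lem:agree}. We have $0\in S$, and $|x_1|<1/2$ on $S$, so $f_1$ and $f_2$ are good. Their sum has two negative eigenvalues.
\end{example}

\subsection{The complexity of linear optimization}
We work in the bit model, with all rational numbers written in binary.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm for the following problem. The input consists of rational $f_1,\dots,f_m$ in $n\ge4$ variables, a rational $\lambda^0\ge0$ with $A_{\lambda^0}\succ0$, a vector $\alpha\in\mathbb{Q}^n$, and rational $\varepsilon,\rho\in(0,1)$. It is promised that \eqref{H} holds and that some $x^*$ satisfies $f_i(x^*)\le-\rho$ for all $i$. The output is a point $\xi\in\mathbb{Q}^n$ with
\[
f_i(\xi)\le\varepsilon\quad(i\in[m]),\qquad \alpha^\top\xi\ge\sup_{x\in S}\alpha^\top x-\varepsilon .
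\]
If $\dim L\ne3$, then $\xi$ is within distance $\varepsilon$ of $S$, and the weak separation problem for $\overline{\conv(S)}$ is also solvable in polynomial time.
\end{theorem}

The point $x^*$ is not part of the input, and the algorithm does not test \eqref{H}. The proof is in Section~\ref{sec:alg}. The one family with upper HHC that is excluded by \eqref{H} contains hard instances.

\begin{theorem}\label{thm:hard}
It is NP-hard to distinguish $\sup_{x\in S}x_1\ge1/2$ from $\sup_{x\in S}x_1\le1/5$, even if $A_1\succ0$, all $f_i(0)=-1$, and all $Q_i$ agree on the hyperplane $u_1=0$. Every such system satisfies upper HHC, and its convex hull is given by good aggregations.
\end{theorem}

The proof is in Section~\ref{sec:hard}.

\subsection{Constructing systems with HHC}
Theorem~\ref{thm:main} produces a convex cone of forms with one negative eigenvalue from HHC. The next result goes in the opposite direction. Its second summand is of the kind used in quadratic matrix programming~\cite{Beck}.

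\begin{theorem}\label{thm:construct}
Let $B_1,\dots,B_m$ be linearly independent symmetric $r\times r$ matrices satisfying PDLC, and let $\Gamma=\{\lambda\in\R^m:B_\lambda\succeq0\}$. Let $M_1,\dots,M_m$ be symmetric $s\times s$ matrices such that $M_\lambda$ is nonsingular with $\nu(M_\lambda)=1$ for all nonzero $\lambda\in\Gamma$. Then the forms
\[
Q_i(z,W)=z^\top M_iz+\tr(W^\top B_iW),\qquad (z,W)\in\R^s\times\R^{r\times2r},
\]
satisfy HHC, and $\{\lambda\in\R^m:\nu(Q_\lambda)\le1\}=\Gamma$.
\end{theorem}

The proof is in Section~\ref{sec:construct}. Taking $s=1$ and $M_i=-1$ and setting $z=1$, we see that every full-dimensional spectrahedral cone in $\R^m_+$ occurs as $\Omega\cup\{0\}$. Other choices of $M_i$ make nonconvex aggregations unavoidable.

\begin{example}\label{ex:infinite}
Let $m\ge4$ and $M_\lambda(z)=-\lambda_1z_2z_3-\lambda_2z_1z_3-\lambda_3z_1z_2$. For $\lambda>0$ this form has trace zero and negative determinant, so it is nonsingular with one negative eigenvalue. For small $\delta>0$ let
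\[
\Gamma=\Big\{\lambda:\ \min_i\lambda_i\ge\delta^2\sum_i\lambda_i,\ \ \|\lambda\|\le(1-\delta)\sum_i\lambda_i\Big\}.
\]
This cone is pointed and not polyhedral. Its usual representation $B_\lambda\succeq0$, with a diagonal block and an arrow block, is positive definite at $\lambda^0=(1,\dots,1)$. Restrict the forms of Theorem~\ref{thm:construct} to $z_1+z_2+z_3=1$ to obtain $f_1,\dots,f_m$. Then $f_{\lambda^0}$ is strictly convex.

No $Q_\lambda$ with $\lambda\ne0$ is positive semidefinite, so the convex cone $q(\R^{n+1})$ is all of $\R^m$. Thus $S\ne\emptyset$, Theorem~\ref{thm:alg} applies for rational $\delta$, and $\Omega\cup\{0\}=\Gamma$ by Lemma~\ref{lem:good}.

Let $\Gamma'\subsetneq\Gamma$ be a closed convex cone. Some linear function of $\lambda$ is negative on $\Gamma'\setminus\{0\}$ and positive somewhere on $\Gamma$. It has the form $\lambda\mapsto Q_\lambda(u)$, and after a perturbation $u$ is a multiple of some $\hx$. Hence the aggregations in $\Gamma'$ do not describe $\conv(S)$. This has two consequences.
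\begin{itemize}
\item Finitely many good aggregations do not suffice, as predicted by \cite[Conjecture 3.1]{BDS}.
\item For small $\delta$ the convex aggregations do not suffice, whichever hyperplane is placed at infinity. Indeed, a plane in $\R^3$ on which $M_j\succeq0$ must contain the $j$-th coordinate axis, for $j=1,2,3$. No plane contains all three. By compactness, for small $\delta$ there is no plane on which $M_\lambda\succeq0$ for all $\lambda\in\Gamma$.
\end{itemize}
\end{example}

\subsection{Recognizing when the hull is $\R^n$}
The following statement contains \cite[Conjecture 3.3]{BDS}. It does not need \eqref{N}, and it is proved in Section~\ref{sec:lorentz}.

\begin{proposition}\label{prop:Rn}
Suppose that upper HHC holds and $S\ne\emptyset$. Then $\conv(S)\ne\R^n$ if and only if $f_\lambda$ is convex and nonconstant for some $\lambda\ge0$.
\end{proposition}

\section{Conclusions and open questions}\label{sec:open}

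For $n\ge4$ and systems with a nonsingular good aggregation, HHC forces the good aggregations to form a hyperbolicity cone unless the span has dimension three. Given a strictly convex aggregation and a feasibility margin, it gives polynomial-time linear optimization for a span of any dimension. We have not determined the good aggregations when all of them are singular.

\begin{question}
Suppose that HHC holds and $S\ne\emptyset$, but \eqref{N} fails. Is $\Omega$ convex whenever the matrices $Q_\lambda$, $\lambda\in\Omega$, span a space of dimension other than three?
\end{question}

There is also a gap between Theorem~\ref{thm:main}, which produces hyperbolicity cones, and Theorem~\ref{thm:construct}, which realizes spectrahedral cones.

\begin{question}
Under the hypotheses of Theorem~\ref{thm:main}, is $\Omega\cup\{0\}$ always spectrahedral?
\end{question}

\section{Forms with one negative eigenvalue}\label{sec:lorentz}

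Let $\nu(Q)=1$. We use three standard facts, which follow by diagonalizing $Q$.
\begin{enumerate}
\item[(L1)] If $Q(u)\le0$ and $Qu\ne0$, then $Q\succeq0$ on the hyperplane $\{v:Q(u,v)=0\}$.
\item[(L2)] The set $\{Q<0\}$ consists of two disjoint, opposite, open convex cones. For $u,v$ in this set, $Q(u,v)<0$ if they lie in the same cone, and $Q(u,v)>0$ otherwise.
\item[(L3)] A subspace on which $Q\le0$ has dimension at most $1+\dim\ker Q$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Let $S\ne\emptyset$. A permissible $\lambda$ has $\nu(Q_\lambda)=1$, and it is good if and only if $Q_\lambda(\hx,\hy)<0$ for all $x,y\in S$. The set $\Omega\cup\{0\}$ is closed. A connected set of permissible vectors that meets $\Omega$ is contained in $\Omega$.
\end{lemma}

\begin{proof}
The form $Q_\lambda$ is negative on $S\times\{1\}$. It is negative on the convex hull of this set exactly when the set lies in one of the two cones in (L2). This gives the first assertion. The others follow because the condition $\nu\le1$ is closed and the continuous functions $\lambda\mapsto Q_\lambda(\hx,\hy)$ do not vanish at permissible vectors.
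\end{proof}

The next lemma is in the spirit of the analysis of pencils in~\cite{Yil}.

\begin{lemma}\label{lem:pair}
Let $\nu(P)=\nu(Q)=1$, let $P$ be nonsingular, and suppose $P(u)<0$ and $Q(u)<0$ for some $u$. If $R=P+Q$ is singular, then $\nu(R)=1$ and $\ker R$ is a line $\R e$. If in addition $P(e)=0$, then $\nu(tP+Q)\le1$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We have $P\succ0$ on the hyperplane $P(u,\cdot)=0$, and $Q\succeq0$ on the hyperplane $Q(u,\cdot)=0$. So $R\succ0$ on a subspace of codimension at most two, and $\nu(R)+\dim\ker R\le2$. Both terms are positive, so both equal one. Now $Pe=-Qe\ne0$. If $P(e)=0$, then $Q(e)=0$ too, and (L1) shows that $P$ and $Q$ are positive semidefinite on the same hyperplane.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
Let $a$ be a linear form on $\R^{n+1}$, not a multiple of $u_{n+1}$, with $a(\hy)>0$ for all $y\in S$. Put $H=\ker a$. The product $a(u)u_{n+1}$ is nonnegative on the open set $S^h$, and it takes negative values near every point of $H$. So $H\cap S^h=\emptyset$. The convex cone $q(H)+\R^m_+$ therefore misses the open negative orthant, and separation gives
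\begin{equation}\label{eq:cert}
\text{a nonzero }\lambda\ge0\text{ with }Q_\lambda\succeq0\text{ on }H.
\end{equation}
This $\lambda$ is permissible. It is good because $H$ separates the two cones of $\{Q_\lambda<0\}$ and $S\times\{1\}$ lies on one side of $H$. If $x$ is outside the open convex set $\conv(S)$, we can choose $a$ with $a(\hx)=0$, and then $x\notin S_\lambda$. The other inclusion holds by definition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Rn}]
If $f_\lambda$ is convex and nonconstant, then $S_\lambda$ is a proper convex subset of $\R^n$ containing $S$. Conversely, let $\alpha\ne0$ be such that $\alpha^\top x$ is bounded above on $S$. For all large $t$, \eqref{eq:cert} gives a nonzero $\lambda(t)\ge0$ with $Q_{\lambda(t)}\succeq0$ on $\{(v,\alpha^\top v/t):v\in\R^n\}$. The function $f_{\lambda(t)}$ is negative on $S$ and nonnegative where $\alpha^\top x=t$. So it is nonconstant, and we may scale it so that $\|(A_{\lambda(t)},b_{\lambda(t)})\|=1$. Evaluating at a fixed point of $S$ shows that $c_{\lambda(t)}$ is bounded above. Hence $v^\top A_{\lambda(t)}v\ge-O(1/t)$ for each $v$. Any limit point $(A,b)$ of $(A_{\lambda(t)},b_{\lambda(t)})$ is therefore nonzero and has $A\succeq0$. It belongs to $\{(A_\lambda,b_\lambda):\lambda\ge0\}$, because this cone is finitely generated and hence closed.
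\end{proof}

\section{Aggregations with one negative and one zero eigenvalue}\label{sec:wall}

The following proposition is the main step. Its proof starts from a familiar obstruction to convexity of quadratic images: a face that is the image of a plane; see for example~\cite{GJK}. We apply it to a whole family of hyperplanes and solve the resulting equations.

\begin{proposition}\label{prop:wall}
Let $n\ge4$ and $\dim L\ne3$, and assume \eqref{H}. Let $\lambda>0$ be such that $R=Q_\lambda$ has $\nu(R)=1$ and $\ker R=\R e$, with $q(e)\ne0$. Then $\dim Le=1$.
\end{proposition}

\begin{proof}
Fix $T\in L$ with $T(e)=1$; in particular $Le\ne0$. Suppose that $\dim Le\ge2$. Since $Re=0$, the dimension $d$ of $L$ is at least three, and hence at least four. Put
\[
L'=\{Q\in L:Q(e)=0\},\qquad \ell_Q=Qe\quad(Q\in L'),\qquad U=\{\ell_Q:Q\in L'\}.
\]
Then $\dim L'=d-1$, and $U$ is a nonzero space of linear forms vanishing at $e$. Since $n-1\ge3$, (L3) shows that
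\begin{equation}\label{eq:codim}
R\text{ does not vanish identically on any subspace of codimension at most two.}
\end{equation}
Steps 1--3 use only upper HHC.

\emph{Step 1: a cubic equation.} Let $R(y)=0$ with $y\notin\R e$, and let $H=\{v:R(y,v)=0\}$. By (L1), $R\succeq0$ on $H$. The zeros of $R$ on $H$ are the vectors $v\in H$ for which $Rv$ is a multiple of $Ry$, so they form the plane $E=\R e+\R y$. Because $\lambda>0$,
\[
\big(q(H)+\R^m_+\big)\cap\lambda^\perp=q(E).
\]
So $q(E)$ is convex. The set $\{(s^2,2st,t^2):s,t\in\R\}$ is not convex, so the restrictions to $E$ of the forms in $L$ span a space of dimension at most two. For $P,Q\in L'$ we obtain
\[
0=\det\begin{bmatrix}1&T(e,y)&T(y)\\0&\ell_P(y)&P(y)\\0&\ell_Q(y)&Q(y)\end{bmatrix}=(\ell_PQ-\ell_QP)(y).
\]
This cubic thus vanishes on the real zero set of $R$. The form $R$ has rank $n\ge4$, so it is irreducible, and it changes sign. It therefore divides every polynomial that vanishes on its real zero set \cite[Theorem 4.5.1]{BCR}. So there is a linear form $h$, depending on $P$ and $Q$, with
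\begin{equation}\label{eq:cubic}
\ell_PQ-\ell_QP=hR.
\end{equation}

\emph{Step 2: solving the equation.} Fix $P\in L'$ with $\ell_P\ne0$. If $\ell_Q=0$, then \eqref{eq:cubic} shows that $Q$ is a multiple of $R$. Hence $\dim U=d-2\ge2$.

Now let $\ell_Q$ be linearly independent of $\ell_P$. By \eqref{eq:codim} and \eqref{eq:cubic}, $h$ vanishes on $\{\ell_P=\ell_Q=0\}$. Write $h=\alpha\ell_P-\beta\ell_Q$. Then $\ell_P(Q-\alpha R)=\ell_Q(P-\beta R)$, so there is a linear form $k$ with
\[
P-\beta R=k\ell_P,\qquad Q-\alpha R=k\ell_Q .
\]
The first equation determines $\beta$ and $k$ independently of $Q$, because $\ell_P$ does not divide $R$. Applying both of its sides to $e$ gives $\ell_P=\frac12k(e)\ell_P$. We have shown that
\begin{equation}\label{eq:kU}
kU\subseteq L,\qquad \dim U=d-2,\qquad k(e)=2,\qquad \ell(e)=0\ \text{ for all }\ell\in U .
\end{equation}

\emph{Step 3: moving the kernel.} Every linear form vanishing at $e$ equals $Rv$ for some $v$. So $\{v:Rv\in U\}$ has dimension at least three, and by (L3) it contains a vector $v$ with $R(v)=1$. Put $\ell=Rv\in U$. The form $k\ell$ lies in $L'$ and satisfies $(k\ell)e=\ell$.

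The eigenvalue near zero of $R+s\,k\ell+\tau T$ is simple. At $(s,\tau)=(0,0)$ its derivative in $s$ is zero and its derivative in $\tau$ is nonzero. By the implicit function theorem there are smooth $\tau(s)=O(s^2)$ and $e(s)$, with $e(0)=e$, such that $R_s=R+s\,k\ell+\tau(s)T$ has kernel $\R e(s)$. Differentiating $R_se(s)=0$ gives $R\,\dot e(0)=-\ell$. Hence $\dot e(0)\in-v+\R e$, and $\ell(e(s))=-s+O(s^2)$.

Fix a small $s\ne0$ and put $\tilde e=e(s)$. Then $\ell(\tilde e)\ne0$ and $k(\tilde e)\ne0$. Also $R_s$ is an aggregation with positive multipliers, $\nu(R_s)=1$, $q(\tilde e)\ne0$ and $\dim L\tilde e\ge2$. Steps 1 and 2 apply to $R_s$. They give $\tilde k\tilde U\subseteq L$, where $\tilde k\ne0$ and $\tilde U$ is a space of dimension $d-2$ of linear forms vanishing at $\tilde e$.

Suppose that $kU\cap\tilde k\tilde U=0$. Since $2(d-2)\ge d$, we get $L=kU\oplus\tilde k\tilde U$. Then $R$ vanishes on $\{k=\tilde k=0\}$, contrary to \eqref{eq:codim}. So $k\ell_1=\tilde k\ell_2\ne0$ for some $\ell_1\in U$ and $\ell_2\in\tilde U$. The form $k$ is not a multiple of $\ell_2$, since $k(\tilde e)\ne0$. By unique factorization it is a multiple of $\tilde k$. Thus $kW\subseteq L$ for $W=U+\tilde U$. As $\ell\notin\tilde U$, we have $\dim W\ge d-1$. Therefore
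\begin{equation}\label{eq:arrow}
L=\R R\oplus kW .
\end{equation}
In particular, the $Q_i$ are proportional on the hyperplane $\ker k$. By \eqref{H}, they satisfy HHC.

\emph{Step 4: HHC fails.} Since $q(e)\ne0$, \eqref{eq:arrow} gives $w\in W$ with $w(e)\ne0$. The map $\varphi=(R,k\ell,kw)$ is $q$ followed by a linear map, so it sends every hyperplane to a convex cone. Choose $u$ with $R(u)=-1$ and $R(u,v)=0$, and let
\[
H=\{z:R(u+2v,z)=0\}.
\]
This hyperplane contains $e$ and $2u+v$. Add a multiple of $e$ to $2u+v$ to obtain $y\in H$ with $k(y)=0$. Then $\varphi(y)=(-3,0,0)$ and $\varphi(e)=(0,0,2w(e))$. So some $z\in H$ has $\varphi(z)=(-3,0,2w(e))$. The third coordinate gives $k(z)\ne0$, and the second then gives $R(v,z)=\ell(z)=0$. Since $z\in H$, also $R(u,z)=0$. Now (L1) gives $R(z)\ge0$, which contradicts $R(z)=-3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

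We assume the hypotheses of Theorem~\ref{thm:main} until its proof is complete. Let
\[
\Omega^\circ=\{\lambda\in\Omega:\lambda>0,\ \det Q_\lambda\ne0\}.
\]
By Lemma~\ref{lem:good} this set is open, and it contains all positive vectors near $\lambda^0$.

\begin{lemma}\label{lem:convex}
The cone $\Omega\cup\{0\}$ is convex, and it is the closure of $\Omega^\circ$.
\end{lemma}

\begin{proof}
Let $\mu\in\Omega^\circ$ and $\lambda\in\Omega$, and put $P=Q_\mu$ and $Q=Q_\lambda$. We claim that $\nu(tP+Q)\le1$ for all $t>0$. Suppose not. Since $\nu(tP+Q)=1$ for large $t$, the matrix $tP+Q$ is singular for some $t>0$. Rescale $\mu$ so that this happens at $t=1$. By Lemma~\ref{lem:pair}, $P+Q$ has one negative eigenvalue and kernel $\R e$, with $P(e)=-Q(e)\ne0$.

Since $\lambda+\mu>0$, Proposition~\ref{prop:wall} gives $Le=\R k$, where $k=Pe$. So the decomposition $\R^{n+1}=\R e\oplus\ker k$ is orthogonal for every form in $L$. The reflection $\sigma(se+w)=-se+w$, $w\in\ker k$, therefore preserves $S^h$. As $S^h$ is open, it contains a point $u=se+w$ such that both $u$ and $\sigma u$ have nonzero last coordinate. These are multiples of $\hx$ and $\hy$ for some $x,y\in S$, so Lemma~\ref{lem:good} gives
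\begin{equation}\label{eq:sign}
P(u,\sigma u)\,Q(u,\sigma u)>0 .
\end{equation}
For $F\in\{P,Q\}$ we have $F(u,\sigma u)=F(w)-s^2F(e)$. If $F(e)>0$, this is at most $F(u)<0$. If $F(e)<0$, it is nonnegative, because $F(w)\ge0$ by (L1). Each case occurs once, contradicting \eqref{eq:sign}.

Thus the segment from $\mu$ to $\lambda$ is permissible, and it lies in $\Omega$ by Lemma~\ref{lem:good}. All but finitely many of its points lie in $\Omega^\circ$. So $\Omega^\circ$ is dense in the closed cone $\Omega\cup\{0\}$, and convexity follows by taking limits of such segments.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $\lambda>0$ be a boundary point of $\Omega$ with $\dim\ker Q_\lambda=1$. Then some real linear factor of the polynomial $\mu\mapsto\det Q_\mu$ vanishes at $\lambda$.
\end{lemma}

\begin{proof}
Let $R=Q_\lambda$, and let $e$ be a unit vector spanning $\ker R$. It suffices to show that $\dim Le\le1$. Indeed, we then have $Q_\mu e=\omega(\mu)k$ for a fixed $k\ne0$ and a linear form $\omega$ with $\omega(\lambda)=0$ and $\omega(\lambda^0)\ne0$. The determinant vanishes on $\ker\omega$, so it is divisible by $\omega$.

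If $q(e)\ne0$, apply Proposition~\ref{prop:wall}. Suppose that $q(e)=0$, so that $Le\subseteq e^\perp$. Let $R^+$ be the inverse of $R$ on $e^\perp$, and let $\mu\in\Omega^\circ$. By second-order perturbation theory, the eigenvalue near zero of $R+tQ_\mu$ is
\[
-t^2R^+(Q_\mu e)+O(t^3).
\]
It is nonnegative for small $t>0$, since $\lambda+t\mu\in\Omega$. For $t<0$ we have $\lambda+t\mu\notin\Omega$, since otherwise $\lambda$ would be an interior point of the convex cone $\Omega$. By Lemma~\ref{lem:good}, the eigenvalue is therefore negative for some $t<0$ arbitrarily close to zero. Hence $R^+(Q_\mu e)=0$. This holds on the open set $\Omega^\circ$, so $R^+$ vanishes on $Le$. As $R^+$ is nonsingular on $e^\perp$ with one negative eigenvalue, (L3) gives $\dim Le\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Hyperbolicity.} Choose a unit vector $a$ with $Q_{\lambda^0}\succ0$ on $a^\perp$. The polynomial
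\[
\det(Q_\lambda|_{a^\perp})=a^\top\operatorname{adj}(Q_\lambda)\,a
\]
is hyperbolic with respect to $\lambda^0$, and $g$ divides it. Also $\omega_j(\lambda^0)\ne0$ for all $j$. So $p$ is hyperbolic. Put $\Gamma=\R^m_+\cap\Lambda(p,\lambda^0)$.

\emph{The inclusion $\Omega\subseteq\Gamma$.} Let $\lambda\in\Omega$ and $t>0$. By Lemma~\ref{lem:pair}, $Q_\lambda+tQ_{\lambda^0}$ has rank at least $n$, so $g(\lambda+t\lambda^0)\ne0$. The determinant is nonpositive on $\Omega$, so a linear factor $\omega_j$ of odd multiplicity has no zero in $\inter\Omega$. By Lemma~\ref{lem:convex}, we may choose its sign so that $\omega_j\ge0$ on $\Omega$. Then $\omega_j(\lambda^0)>0$, and $\omega_j(\lambda+t\lambda^0)>0$.

\emph{The inclusion $\Gamma\subseteq\Omega\cup\{0\}$.} Suppose that it fails. Both cones are closed and convex with nonempty interior, so $Z=\partial\Omega\cap\inter\Gamma$ disconnects $\inter\Gamma$. Hence the semialgebraic set $Z$ has dimension $m-1$. For $\lambda\in Z$ we have $\lambda>0$ and $p(\lambda)\ne0$, and $Q_\lambda$ is singular because $\Omega^\circ$ is open.

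The $n\times n$ minors of $Q_\lambda$, divided by $g$, have no common factor. Their common zero set therefore has dimension at most $m-2$. So $Z_1=\{\lambda\in Z:\dim\ker Q_\lambda=1\}$ has dimension $m-1$. By Lemma~\ref{lem:boundary}, $Z_1$ is covered by the kernels of the finitely many linear factors of the determinant. It thus contains a nonempty relatively open subset of $\ker\omega$ for one such factor $\omega$. Since $p\ne0$ on $Z$, the multiplicity of $\omega$ is even, say $2j$.

Choose $\lambda$ in this subset at which $(\det Q_\mu)/\omega(\mu)^{2j}$ does not vanish. On a small ball around $\lambda$ the determinant has constant sign outside $\ker\omega$. The sign is negative, because the ball meets $\Omega^\circ$. On this ball $\nu(Q_\mu)\le2$, so $\nu(Q_\mu)=1$ outside $\ker\omega$, and by continuity the whole ball is permissible. By Lemma~\ref{lem:good} it lies in $\Omega$, contradicting $\lambda\in\partial\Omega$.
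\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
In (1), $p$ is a product of linear forms. So $\Omega\cup\{0\}$ is polyhedral, and its generators describe $\conv(S)$ by Proposition~\ref{prop:hull}.

For (2), suppose that the determinant has no repeated factor and no real linear factor. If the $Q_i$ were proportional on a hyperplane, then $Q_\lambda$ would have rank at most two for all $\lambda$ in a hyperplane of $\R^m$, which would give a linear factor. So \eqref{H} holds. An irreducible factor of $g$ divides the determinant and all its partial derivatives, so it would be a repeated factor. Hence $p$ is constant and $\Omega=\R^m_+\setminus\{0\}$. Each $f_i$ is then negative on $\conv(S)$, so $S$ is convex.
\end{proof}

\section{Optimization in polynomial time}\label{sec:alg}

We prove Theorem~\ref{thm:alg}. Scale $\lambda^0$ so that its coordinates sum to one, and write $f_0=f_{\lambda^0}$ and $Q_0=Q_{\lambda^0}$. Compute $R\ge1$ such that the ellipsoid $\{f_0\le0\}$ lies in the ball of radius $R$ about the origin. Compute $\beta\ge1$ that bounds $|Q_i(\hx,\hy)|$ and $\|\nabla f_i(x)\|$ for all $i$ and all $\|x\|,\|y\|\le2R$. The set $K=\overline{\conv(S)}$ lies in the ball of radius $R$ and contains the ball of radius $\rho/(2\beta)$ about $x^*$. All tolerances below have polynomial encoding length.

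We use two consequences of the ellipsoid method \cite[Sections 4.2 and 4.3]{GLS}. Let a convex body have known inner and outer radii. A linear function can be maximized over it to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$, given either
\begin{enumerate}
\item[(E1)] a membership oracle and the center of an inner ball, or
\item[(E2)] a weak separation oracle.
\end{enumerate}
On input $x$ and $\delta$, a weak separation oracle either asserts that $x$ is within $\delta$ of the body, or returns $c\ne0$ with $c^\top(y-x)\le\delta\|c\|$ for all $y$ in the body. In case (E1) we can obtain a near-optimal point inside the body, by moving the output slightly toward the center.

In Sections~\ref{sec:opt-omega}--\ref{sec:point} we assume $\dim L\ne3$, so that $\Omega$ is convex.

\subsection{Optimizing over good aggregations}\label{sec:opt-omega}
By convexity and Lemma~\ref{lem:good}, a nonzero $\lambda\ge0$ is good if and only if $\nu(Q_\lambda+tQ_0)\le1$ for all $t>0$. For rational $\lambda$ this can be decided exactly in polynomial time. The roots of the nonzero polynomial $\det(Q_\lambda+tQ_0)$ cut $(0,\infty)$ into open intervals. Since the condition $\nu\le1$ is closed, it suffices to compute the inertia at one rational point of each interval.

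So we have a membership oracle for the convex body
\[
D=\Big\{\lambda\in\Omega\cup\{0\}:\ \sum_i\lambda_i\le1\Big\}.
\]
Every positive $\lambda$ with $A_\lambda\succ0$ is good, so we can compute a ball inside $D$ near $\lambda^0/2$. Thus (E1) applies to $D$.

\subsection{Separation}
A good aggregation need not be a convex function. The next lemma shows that its tangent inequalities are nevertheless valid at points of the ellipsoid.

\begin{lemma}\label{lem:tangent}
Let $x\in\R^n$, $y\in S$ and $0<s<1$, with $Q_0(\hx-s\hy)<0$. If $\lambda\in\Omega$ and $f_\lambda(x)<s^2|f_\lambda(y)|$, then $Q_\lambda(\hx,\hy)<0$.
\end{lemma}

\begin{proof}
Suppose that $Q_\lambda(\hx,\hy)\ge0$, and let $u=\hx-s\hy$. Then $Q_\lambda(u)\le f_\lambda(x)+s^2f_\lambda(y)<0$ and $Q_\lambda(u,\hy)>0$. On the other hand, the two cones of $\{Q_0<0\}$ are separated by $u_{n+1}=0$, and $u$ and $\hy$ both have positive last coordinate. So $Q_0(u,\hy)<0$. Hence some $\mu$ on the segment from $\lambda^0$ to $\lambda$ has $Q_\mu(u,\hy)=0$, while $Q_\mu(u)<0$ and $Q_\mu(\hy)<0$. Then $\nu(Q_\mu)\ge2$, contrary to the convexity of $\Omega$.
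\end{proof}

We now give a weak separation oracle for $K$. Let $x$ and $\delta\in(0,1)$ be rational. If $\|x\|>R$, return $c=x$. Otherwise put $\eta=\rho\delta/(4R)$.

Suppose first that $f_0(x)\ge-\eta$, and return $c=\nabla f_0(x)$. Convexity of $f_0$ gives $c^\top(y-x)\le\eta$ for $y\in K$, and $c^\top(x^*-x)\le-\rho/2$. So $\|c\|\ge\rho/(4R)$ and $\eta\le\delta\|c\|$, as required.

Now suppose that $f_0(x)<-\eta$, and put $s=\eta/(2\beta)$. Then $Q_0(\hx-s\hy)<0$ for all $y\in S$. Use (E1) to find $\lambda\in D$ with $f_\lambda(x)>\max_{\mu\in D}f_\mu(x)-s^2\rho$. There are two cases.
\begin{itemize}
\item $f_\lambda(x)>0$. The vector $\mu=f_\lambda(x)\lambda^0-f_0(x)\lambda$ is good, and $f_\mu(x)=0$. By Lemma~\ref{lem:tangent}, $\nabla f_\mu(x)^\top(y-x)=2Q_\mu(\hx,\hy)<0$ for all $y\in S$. Return $c=\nabla f_\mu(x)$.
\item $f_\lambda(x)\le0$. Every $\mu\in\Omega$ with $\sum_i\mu_i=1$ then satisfies $f_\mu(x)<s^2\rho\le s^2|f_\mu(x^*)|$. By Lemma~\ref{lem:tangent},
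\[
Q_\mu(\hx+s\hx^*)=f_\mu(x)+2sQ_\mu(\hx,\hx^*)+s^2f_\mu(x^*)<0 .
\]
Proposition~\ref{prop:hull} gives $(x+sx^*)/(1+s)\in\conv(S)$. This point is within $2Rs\le\delta$ of $x$, and we assert that $x$ is within $\delta$ of $K$.
\end{itemize}
By (E2), the support function $h(\gamma)=\max_{x\in K}\gamma^\top x$ can now be evaluated to any accuracy in polynomial time.

\subsection{Finding a point near $S$}\label{sec:point}
A near-optimal point of $K$ may be far from $S$. We therefore perturb the objective until all near-optimal points are close together. Write
\[
K(\gamma,\delta)=\{x\in K:\gamma^\top x\ge h(\gamma)-\delta\}.
\]
Fix a rational $\theta\in(0,1)$, and let $J$ be the least power of two with $J\ge4R/\theta$.

Given $\gamma$, $\delta$ and $j\in[n]$, put $\sigma=\delta/(4R(J+1))$. For $0\le i\le J+1$, let $\gamma_i$ be obtained from $\gamma$ by adding $i\sigma$ to its $j$-th coordinate. The slopes $s_i=(h(\gamma_{i+1})-h(\gamma_i))/\sigma$, $0\le i\le J$, lie in $[-R,R]$. Let $\tilde s_i$ be approximations with error at most $\theta$, computed only when needed. Then $\tilde s_J-\tilde s_0\le4R$. Bisect the range of indices $\log_2J$ times, each time keeping the half with the smaller increment. This yields $i\in[J]$ with $\tilde s_i-\tilde s_{i-1}\le\theta$.

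If $x\in K(\gamma_i,\sigma\theta)$, then the inequalities $\gamma_{i\pm1}^\top x\le h(\gamma_{i\pm1})$ give $s_{i-1}-\theta\le x_j\le s_i+\theta$. So $|x_j-\xi_j|\le3\theta$, where $\xi_j=\tilde s_i$. Moreover $K(\gamma_i,\sigma\theta)\subseteq K(\gamma,\delta)$, because $\|\gamma_i-\gamma\|\le\delta/(4R)$ and $\sigma\theta\le\delta/2$.

Start from $K(\alpha,\theta)$ and apply this step for $j=1,\dots,n$. Each step multiplies $\delta$ by $\theta/(4R(J+1))$, so all encoding lengths stay polynomial. The last set contains a point $x\in\overline S$, since linear functions attain their maxima over $K$ on $\overline S$. This point satisfies $\alpha^\top x\ge h(\alpha)-\theta$ and $\|x-\xi\|\le3\theta\sqrt n$. The choice $\theta=\varepsilon/(4n(\beta+\|\alpha\|_1))$ proves the theorem for $\dim L\ne3$.

\subsection{Spans of dimension three}
Here we use \cite[Theorem 1.3]{Bie}, which builds on~\cite{Bar}. For a fixed number of nonstrict quadratic inequalities, one of them strictly convex, it gives an algorithm polynomial in the input length and $\log(1/\varepsilon')$. The algorithm either proves infeasibility or returns a point that violates each inequality by at most $\varepsilon'$ and whose objective value is at most $\varepsilon'$ worse than that of any feasible point.

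Let $\phi:\R^n\to\R^3$ list a basis of the span of the $f_i$, and write $f_i=l_i\circ\phi$ with $l_i$ linear. The cone $\{y\in\R^3:l_i(y)\le0,\ i\in[m]\}$ is pointed, and it has nonempty interior since $S\ne\emptyset$. Triangulate it into at most $m$ simplicial cones. The preimage of each under $\phi$ is defined by three quadratic inequalities, and by Farkas' lemma each $f_i$ is a nonnegative combination of these three, with computable coefficients. Add the redundant inequality $f_0\le0$, and apply the quoted algorithm to each piece. For suitably small $\varepsilon'$, the best point returned has the required properties. This completes the proof of Theorem~\ref{thm:alg}.\qed

\section{Forms that agree on a hyperplane}\label{sec:hard}

\begin{lemma}\label{lem:agree}
If $Q_1,\dots,Q_m$ have the same restriction to a hyperplane $\ker k$, then they satisfy upper HHC.
\end{lemma}

\begin{proof}
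Let $H$ be a hyperplane. If the common restriction is negative somewhere on $H\cap\ker k$, then $q(H)+\R^m_+=\R^m$. Otherwise each $Q_i$ is convex on the affine space $H_1=H\cap\{k=1\}$, which may be empty. So $C=q(H_1)+\R^m_+$ is convex, and $q(H)+\R^m_+=\R^m_+\cup\bigcup_{t>0}tC$. This set is a convex cone, since $C+\R^m_+=C$.
\end{proof}

Minimizing a quadratic function with one negative eigenvalue over a polytope is NP-hard~\cite{PV}. We use a positional encoding in the style of~\cite{PV,Mat}, followed by an exact penalty and a projective transformation.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The last assertion follows from Lemma~\ref{lem:agree} and Proposition~\ref{prop:hull}. For hardness, take an instance of \textsc{Subset Sum}: positive integers $a_1,\dots,a_d$ with sum $A$, where $d\ge2$, and an integer target $t\in[0,A]$.

\emph{A polytope.} The variables are $s\in\R$ and $v=(y,w)\in\R^d\times\R^d$. Define linear forms in $v$ by
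\[
r_d=0,\qquad r_{j-1}=\frac{3y_j+r_j}{4}\quad(j\in[d]),\qquad z=\sum_{j=1}^d16^{-j}(9y_j+6w_j).
\]
Let $\Pi$ be the nonempty polytope given by
\[
0\le s\le1,\qquad s=r_0,\qquad v\in[0,1]^{2d},\qquad w_j\ge y_j+r_j-1\quad(j\in[d]),\qquad a^\top y=t.
\]
On $\Pi$ we have $0\le r_j\le1$ and $y_jr_j-w_j\le\min\{y_jr_j,(1-y_j)(1-r_j)\}\le y_j(1-y_j)$. Since $r_0^2=\sum_j16^{-j}(9y_j^2+6y_jr_j)$, it follows that on $\Pi$
\[
z-s^2=\sum_j16^{-j}\big(9y_j(1-y_j)+6(w_j-y_jr_j)\big)\ge3\sum_j16^{-j}y_j(1-y_j).
\]
In a yes-instance, a binary solution $y$ with $w_j=y_jr_j$ gives a point of $\Pi$ with $z-s^2=0$. In a no-instance, at every point of $\Pi$ some $y_j$ has distance at least $1/A$ from $\{0,1\}$. Then $z-s^2\ge3\gamma$ on $\Pi$, where $\gamma=16^{-d}/(2A)$.

\emph{A penalty.} Write $\Pi=\{l_i\le0,\ i\in[m]\}$ with $l_i$ affine and $l_1=s-1$. Each equation contributes two opposite inequalities, so $\max_il_i\ge0$ everywhere. By Hoffman's error bound, the distance to $\Pi$ is at most $\kappa\max_il_i$, for a number $\kappa$ computable in polynomial time from bounds on subdeterminants \cite[Theorem 10.5]{Sch}. Put $\delta=\gamma/(2d)$, $M=5\kappa+6+1/\delta$ and
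\[
F_i(s,v)=z-s^2+\delta\|v\|^2-2\gamma+Ml_i(s,v).
\]
In a yes-instance, all $F_i$ are negative at a point with $s\in[0,1]$. The function $z-s^2$ is $5$-Lipschitz on the slab $|s|\le3$. So in a no-instance $\max_iF_i\ge\gamma$ on this slab. In both cases $|z|\le\|v\|$ gives $F_1(2,v)\ge M-4-2\gamma-1/(4\delta)>0$ for all $v$.

\emph{A projective transformation.} Let $F_i^h(\tau,s,v)$ be the homogenization of $F_i$ with the variable $\tau$. At $\tau=0$ each $F_i^h$ equals $\delta\|v\|^2-s^2$. For $x=(x_1,x')\in\R\times\R^{2d}$ put
\[
f_i(x)=F_i^h(x_1,\,2x_1-1,\,x').
\]
Then $f_i(0)=-1$, and the matrices $Q_i$ agree on $u_1=0$. The quadratic part of $f_1$ is $F_1^h(x_1,2x_1,x')$. It is positive definite, because $F_1(2,\cdot)>0$ and $\delta>0$. The points of $S$ with $x_1\ne0$ correspond to the points $(s,v)$ at which all $F_i$ are negative, through $x=(1,v)/(2-s)$. In a yes-instance one of them has $x_1\ge1/2$. In a no-instance all of them have $|s|>3$, and hence $x_1<1/5$.
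\end{proof}

\section{Proof of Theorem~\ref{thm:construct}}\label{sec:construct}

The matrix $Q_\lambda$ is the direct sum of $M_\lambda$ and $2r$ copies of $B_\lambda$. So $\nu(Q_\lambda)\le1$ exactly when $\lambda\in\Gamma$.

Write $W=(W_1,W_2)$ with square blocks. The map $q$ depends on $W$ only through a linear function of $G=WW^\top$. In particular, it is unchanged when $W$ is multiplied on the right by an orthogonal matrix. The possible pairs $(W_1,G)$ form the convex set
\begin{equation}\label{eq:gram}
\{(W_1,G):G\succeq W_1W_1^\top\}.
\end{equation}
Fix a hyperplane $H=\{(z,W):a(z)+\langle C,W\rangle=0\}$ and a point $y\in\conv q(H)$. We must show that $y\in q(H)$. If $Q_\lambda\succeq0$ on $H$, then $\lambda\in\Gamma$ and $\lambda^\top y\ge0$. There are two cases.

\emph{Case 1: some nonzero $\lambda$ has $Q_\lambda\succeq0$ on $H$ and $\lambda^\top y=0$.} Then $y\in\conv q(E)$, where $E$ is the kernel of $Q_\lambda|_H$. It suffices to prove that $q(E)$ is convex. Since $M_\lambda$ is nonsingular, the kernel of $Q_\lambda$ is $E_0=\{(0,U):B_\lambda U=0\}$. The hyperplane $H$ contains $E_0$, as otherwise $Q_\lambda$ would be positive semidefinite. Also $Q_\lambda$ maps $E$ into the line normal to $H$. So $E=E_0+\R u_0$ for some $u_0=(z_0,W_0)$, possibly zero.

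After multiplying by an orthogonal matrix, which preserves $E_0$, we may assume that the second block of $W_0$ is zero. Then $q(z_0,W_0+U)$ is an affine function of $(U_1,UU^\top)$. As $(0,U)$ runs over $E_0$, this pair runs over the points of \eqref{eq:gram} whose columns lie in $\ker B_\lambda$. Hence $C_1=q(u_0+E_0)$ is convex, $C_0=q(E_0)$ is a convex cone, and $C_1+C_0\subseteq C_1$. It follows that $q(E)=C_0\cup\bigcup_{t>0}tC_1$ is convex.

\emph{Case 2: $\lambda^\top y>0$ for all nonzero $\lambda$ with $Q_\lambda\succeq0$ on $H$.} Let $V$ be the projection of $H$ to $\R^s$. For $z\in V$ put
\[
D(z)=\{q(z,W):(z,W)\in H\}.
\]
We may assume that the second block of $C$ is zero. Then \eqref{eq:gram} shows that $D(z)$ is convex. Fix $\lambda^1$ with $B_{\lambda^1}\succ0$. The map $W\mapsto q(z,W)$ is proper, so $D(z)$ is closed. If $\mu\notin\Gamma$, then $\mu^\top y'$ is unbounded below for $y'\in D(z)$, since $W_2$ is free. For $\mu\in\Gamma$,
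\[
\inf_{y'\in D(z)}\mu^\top y'=M_\mu(z)+\psi(\mu)a(z)^2,\qquad \psi(\mu)=\inf\{\tr(W^\top B_\mu W):\langle C,W\rangle=1\},
\]
where we set $\psi=0$ if $C=0$. Let $\Delta=\{\mu\in\Gamma:\tr B_\mu=1\}$, a compact convex base of $\Gamma$. By separation, it suffices to find $z\in V$ with
\begin{equation}\label{eq:goal}
M_\mu(z)+\psi(\mu)a(z)^2\le\mu^\top y\qquad\text{for all }\mu\in\Delta .
\end{equation}

The function $\psi$ is finite, nonnegative and concave on $\Gamma$. For $\eta>0$, the function $\psi(\mu+\eta\lambda^1)$ is therefore continuous and concave on $\Delta$. It decreases to $\psi(\mu)$ as $\eta\downarrow0$. Let $N^\eta_\mu$ be the form $M_\mu+\psi(\mu+\eta\lambda^1)a^2$ on $V$. The compact sets
\[
\{\mu\in\Delta:N_\mu^\eta\succeq0,\ \mu^\top y\le0\}
\]
decrease as $\eta\downarrow0$. A point $\mu$ of their intersection would have $Q_\mu\succeq0$ on $H$ and $\mu^\top y\le0$, which is excluded in Case 2. So one of them is empty. Fix this $\eta$ and write $N_\mu=N^\eta_\mu$.

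For $\lambda\in\Delta$ with $\lambda^\top y\le0$, the form $N_\lambda$ has a negative eigenvalue. It has only one, because $N_\lambda\succeq M_\lambda|_V$. Let $v$ be a corresponding eigenvector with $N_\lambda(v)=-1$, and put $Z(\lambda)=-(\lambda^\top y)\,vv^\top$. Put $Z(\lambda)=0$ if $\lambda^\top y>0$. The matrix $Z(\lambda)$ is positive semidefinite of rank at most one. It depends continuously on $\lambda$, since the negative eigenvalue is simple. The function
\[
\Phi(\lambda,\mu)=\langle N_\mu,Z(\lambda)\rangle-\mu^\top y
\]
is continuous on $\Delta\times\Delta$, is concave in $\mu$, and satisfies $\Phi(\lambda,\lambda)\le0$. Under these three conditions, Ky Fan's minimax inequality~\cite{Fan} gives $\lambda\in\Delta$ with $\Phi(\lambda,\mu)\le0$ for all $\mu\in\Delta$. Write $Z(\lambda)=zz^\top$ with $z\in V$. Then $z$ satisfies \eqref{eq:goal}, and $y\in D(z)\subseteq q(H)$.\qed

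\begin{thebibliography}{99}

\bibitem{Bar} A. I. Barvinok, Feasibility testing for systems of real quadratic equations, \emph{Discrete Comput. Geom.} 10 (1993), 1--13.

\bibitem{Beck} A. Beck, Quadratic matrix programming, \emph{SIAM J. Optim.} 17 (2007), 1224--1238.

\bibitem{Bie} D. Bienstock, A note on polynomial solvability of the CDT problem, \emph{SIAM J. Optim.} 26 (2016), 488--498; arXiv:1406.6429.

\bibitem{BDS} G. Blekherman, S. S. Dey and S. Sun, Aggregations of quadratic inequalities and hidden hyperplane convexity, arXiv:2210.01722.

\bibitem{BD} G. Blekherman and A. Dunbar, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics, arXiv:2405.18282.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{DMS} S. S. Dey, G. Mu\~noz and F. Serrano, On obtaining the convex hull of quadratic inequalities via aggregations, \emph{SIAM J. Optim.} 32 (2022), 659--686; arXiv:2106.12629.

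\bibitem{Fan} K. Fan, A minimax inequality and applications, in \emph{Inequalities III}, Academic Press, 1972, 103--113.

\bibitem{Gar} L. G{\aa}rding, An inequality for hyperbolic polynomials, \emph{J. Math. Mech.} 8 (1959), 957--965.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{GJK} E. Gutkin, E. A. Jonckheere and M. Karow, Convexity of the joint numerical range: topological and differential geometric viewpoints, \emph{Linear Algebra Appl.} 376 (2004), 143--171.

\bibitem{Mat} T. Matsui, NP-hardness of linear multiplicative programming and related problems, \emph{J. Global Optim.} 9 (1996), 113--119.

\bibitem{PV} P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, \emph{J. Global Optim.} 1 (1991), 15--22.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

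\bibitem{TH} H. N. Tuan and N. Q. Huy, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706.

\bibitem{WK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations of QCQPs, \emph{Math. Program.} 193 (2022), 33--73; arXiv:1911.09195.

\bibitem{Yil} U. Yildiran, Convex hull of two quadratic constraints is an LMI set, \emph{IMA J. Math. Control Inform.} 26 (2009), 417--450.

\end{thebibliography}

\end{document}
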